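# A short proof of Chun's theorem on iteration functions of order three

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\alpha$ be a simple zero of a smooth real function $f$, and let $\phi$ be an iteration function of order two. Chun showed that reflecting $\phi(x)$ about $x$ and then taking a step with slope $f'(x)$ gives an iteration function of order at least three. We prove this by a single factorization, without differentiating any iteration function. The proof assumes only that $f^{(3)}(\alpha)$ exists and that $\phi(x)-\alpha=O(|x-\alpha|^2)$. When $\phi$ has an asymptotic error constant, one more Taylor term gives that of the new method.

*Keywords:* Newton's method; Iteration function; Order of convergence; Asymptotic error constant; Nonlinear equations

## 1. Introduction

A simple root $\alpha$ of a smooth equation $f(x)=0$ is usually computed by iteration. The standard choice is Newton's method,

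$$x_{n+1}=x_n-\frac{f(x_n)}{f'(x_n)},$$

which converges at least quadratically near $\alpha$.

One further evaluation of $f$ or $f'$ per step can raise the order to three, and many such methods come from quadrature rules; see [2–4]. There are also two constructions that start from an arbitrary second-order iteration function $\phi$. The first, $\phi(x)-f(\phi(x))/f'(x)$, is due to Traub [5] and was studied in Banach spaces by Păvăloiu [6]. The second, due to Chun [1], replaces $\phi(x)$ in this formula by its reflection $2x-\phi(x)$. Traub's gain of one order does not account for Chun's theorem, because the reflected point is about twice as far from the root as $x$ is.

The only earlier proof of Chun's general theorem known to us is the one in [1]. It computes the derivatives of the reflected function and leaves to the reader the check that the first derivative of the new iteration function vanishes at $\alpha$. It then finds the second derivative by Leibniz's rule and the second-order chain rule.

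In Section 2 we replace all of these steps by the identity $2xz-z^2=z(2x-z)$. Two of our ingredients are borrowed: Taylor expansion at the root is the customary tool of the subject (see, e.g., [2]), and the denominator $f'(x)$ is also cleared in [1, Eq. (6)]. The simplification comes from leaving the reflected point $z$ unexpanded, so that the error of $\phi$ appears as a factor. Section 3 gives examples.

## 2. Main result

All $O$-estimates are meant to hold throughout a neighborhood of the root. We write $\phi\in I_p$ if $\phi$ is defined near $\alpha$ and has order at least $p$, that is,

$$\phi(x)-\alpha=O(|x-\alpha|^p).$$

For $p>1$ this gives $|\phi(x)-\alpha|\le\frac12|x-\alpha|$ near $\alpha$, so the iteration $x_{n+1}=\phi(x_n)$ converges from every sufficiently close starting point.

Chun's construction reflects $\phi(x)$ about $x$ to obtain a point $z$, and follows the line of slope $f'(x)$ from $(z,f(z))$ to the horizontal axis. The following statement is [1, Theorem 2.1], with the continuity of $\phi^{(3)}$ dropped from the hypotheses.

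**Theorem 2.1.** *Let $J$ be an open interval and let $f:J\to\mathbf R$ be three times differentiable at $\alpha\in J$, with $f(\alpha)=0$ and $f'(\alpha)\ne0$. Let $\phi\in I_2$, and put*

$$\psi(x)=z-\frac{f(z)}{f'(x)},\qquad z=2x-\phi(x). \tag{1}$$

*Then $\psi\in I_3$.*

**Proof.** The construction commutes with translations, so we may take $\alpha=0$. Then $\phi(x)=O(x^2)$ and $z=O(x)$. With $a=f'(0)$ and $b=f''(0)/2$, Taylor's formula gives

$$f'(x)=a+2bx+O(x^2),\qquad f(z)=az+bz^2+O(x^3).$$

Hence

$$f'(x)\psi(x)=zf'(x)-f(z)=bz(2x-z)+O(x^3). \tag{2}$$

But $z(2x-z)=z\,\phi(x)=O(x^3)$. Since $f'(x)\to a\neq0$, it follows that $\psi(x)=O(x^3)$. □

In [1] the conclusion is expressed as

$$\psi(\alpha)=\alpha,\qquad \psi'(\alpha)=\psi''(\alpha)=0.$$

Under the hypotheses made there, this is the same assertion. Indeed, $\psi$ is then twice differentiable at $\alpha$, and $\psi\in I_3$ forces its Taylor polynomial of degree two to be the constant $\alpha$.

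Both here and in [1], the order obtained is *at least* three. No more can be said in general, since $f(x)=x$ and $\phi(x)=x^2$ give $\psi\equiv0$. The next result decides when the order is exactly three. Put $c_k=f^{(k)}(\alpha)/(k!\,f'(\alpha))$.

**Proposition 2.2.** *In the setting of Theorem 2.1, suppose that $(\phi(x)-\alpha)/(x-\alpha)^2\to\kappa$ as $x\to\alpha$. Then*

$$\lim_{x\to\alpha}\frac{\psi(x)-\alpha}{(x-\alpha)^3}=2(c_2\kappa-c_3). \tag{3}$$

*Thus the order of $\psi$ is exactly three if and only if $c_2\kappa\ne c_3$.*

**Proof.** Take $\alpha=0$ and let $c=f^{(3)}(0)/6$. Keeping one more term in each Taylor expansion turns (2) into

$$f'(x)\psi(x)=bz\,\phi(x)+cz(3x^2-z^2)+o(x^3).$$

Since $z/x\to2$, the right side divided by $x^3$ tends to $2b\kappa-2c$. Now divide by $f'(x)\to a$. □

If $f\in C^4$ and $\phi\in C^3$ near $\alpha$, then $\psi\in C^3$ and $\kappa=\phi''(\alpha)/2$. Multiplying (3) by six gives

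$$\psi^{(3)}(\alpha)=\frac{3f''(\alpha)\phi''(\alpha)-2f^{(3)}(\alpha)}{f'(\alpha)},$$

which is stated without its computation in [1, Eq. (8)].

**Remark 2.3.** The derivation of (2) uses nothing about $z$ except $z=O(x)$. Keep $\alpha=0$, and replace the reflected point in (1) by any function $z=\lambda x+O(x^2)$. Then

$$f'(x)\psi(x)=b\lambda(2-\lambda)x^2+O(x^3).$$

So, when $f''(0)\ne0$, the order is at least three precisely for $\lambda=0$ and $\lambda=2$. These are the constructions of Traub and Chun, respectively, and they correspond to the two factors of $z(2x-z)$.

## 3. Examples and error constants

Let $f$ be as in Theorem 2.1, and write $e=x-\alpha$ and

$$u=\frac{f(x)}{f'(x)}=e-c_2e^2+O(e^3).$$

The first three examples are the methods derived in [1]. In each of them (3) supplies the asymptotic error constant.

**Example 3.1.** Newton's function $\phi=x-u$ has $\kappa=c_2$. Formula (1) becomes

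$$\psi(x)=x+u-\frac{f(x+u)}{f'(x)},$$

the method of Kou, Li and Wang [3]. Its constant is $2(c_2^2-c_3)$.

**Example 3.2.** Wu's function [7] is $\phi=x-u/(1+u)$. Here $\phi-\alpha=e-u+u^2+O(e^3)$, so $\kappa=c_2+1$. The constant of $\psi$ is $2(c_2^2+c_2-c_3)$.

**Example 3.3.** The function $\phi=x-u/(1+u^2)$ of Mamta et al. [8] differs from Newton's by $O(e^3)$. Hence $\kappa=c_2$, and $\psi$ has the same constant as in Example 3.1.

**Example 3.4.** The damped Newton function $\phi=x-u/(1+|u|)$ satisfies

$$\phi(x)-\alpha=c_2e^2+e|e|+O(e^3).$$

It has no second derivative at $\alpha$, so it falls outside the hypotheses of [1]. Theorem 2.1 still gives $\psi\in I_3$.

## 4. Conclusion

Chun's theorem follows from the factorization (2). Up to cubic terms, the error of the new iterate is a constant times the product of the errors of $\phi(x)$ and of its reflection. The first of these is $O(e^2)$ and the second is $O(e)$, which gives order at least three at a simple root where $f^{(3)}$ exists.
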